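\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\def\pr{{\rm pr}}
\def\R{\mathbb R}
\def\gcm{{\rm gcm}}
\def\gap{{\rm gap}}

\begin{document}

\title{The maximum likelihood estimator does not dominate the naive estimator for competing risks current status data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For current status data with competing risks, the nonparametric maximum likelihood estimator is regarded as more efficient than the naive estimator, which treats each cause separately. The evidence for this view comes from simulations. We compare the limiting distributions analytically and show that the ordering can be reversed, in two ways. First, for any number of comparable causes and low prevalence, the naive estimator has strictly smaller asymptotic mean squared error, both for the overall failure distribution and for the vector of status probabilities. For sufficiently many exchangeable causes this holds up to a prevalence of two thirds, and we find the limiting relative efficiency. Second, for every smooth model and every cause, there are contiguous perturbations of the other causes that leave the distribution of the naive estimator unchanged and make the maximum likelihood estimator strictly worse than it. With $K$ causes the ratio of the mean squared errors can be of order $K^{2/3}$.
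\end{abstract}

\noindent{\it Some key words:} Competing risk; Convex minorant; Current status data; Limiting distribution; Nonparametric maximum likelihood estimator; Relative efficiency; Superefficiency.

\section{Introduction}

In a cross-sectional study of an event with several possible causes, each subject is seen once. One learns whether the event has already happened and, if so, its cause. \citet{MH} analyse two such studies, on natural and operative menopause and on infection with different subtypes of HIV. The cumulative incidence functions can be estimated jointly by nonparametric maximum likelihood \citep{HSL,JLH}, or one at a time by the naive estimator of \citet{JLH}. The first method requires an iterative algorithm, whereas the second consists of one isotonic regression for each cause. It is natural to ask whether the joint fit is more accurate.

Existing theory does not answer this question. The two estimators are both efficient for smooth functionals \citep[Chapter 7]{M06}, and \citet{MH} showed that they have the same normal limit at regular points when the observation times are discrete or grouped. With continuous observation times both converge at rate $n^{1/3}$, but their limits differ \citep{GMWa,GMWb}. The limit of the maximum likelihood estimator is defined implicitly by a system of interacting convex minorants, and \citet{GMWb} compared the estimators by simulation. They found smaller mean squared errors for the maximum likelihood estimators of the cumulative incidence functions. Accordingly, \citet[\S4.2]{MH} recommend confidence intervals based on the naive estimator because they are tractable, while noting its lower empirical efficiency. Later work has treated grids that depend on the sample size, for a single cause \citep{TBK}, and uniform rates of convergence \citep{Malov}. We know of no analytical comparison of the two asymptotic mean squared errors.

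We show that the maximum likelihood estimator is not the more efficient of the two in general. In a fixed smooth model with comparable causes and low prevalence, the sum of the naive estimators is strictly better for the overall failure distribution. The naive estimator is then also better under the squared error summed over all possible statuses, which is the integrand of the $L_2$ distance of \citet[equation (14)]{GMWa}. With many exchangeable causes the same is true for every prevalence up to $2/3$. The proofs linearize the system of convex minorants and determine the sign of the difference from a Gaussian Poincar\'e inequality.

For a single cause, we confirm that the maximum likelihood estimator can be better in a fixed model. However, such a gain is never locally uniform. In every smooth model the other causes can be perturbed, by too little to be detected consistently, so that the maximum likelihood estimator becomes strictly worse than the naive estimator. The loss can grow without bound with the number of causes.

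\section{Models}

\subsection{The estimators}

Let $X$ be an event time with cause $Y\in\{1,\dots,K\}$, and let $F_{0k}(t)=\pr(X\le t,Y=k)$. The observation time $C$ has distribution $G$ and is independent of $(X,Y)$. We observe $n$ independent copies $(C_i,\Delta^i)$ of $(C,\Delta)$, where $\Delta_k=1(X\le C,Y=k)$ for $k\le K$ and $\Delta_{K+1}=1(X>C)$. A subscript $+$ denotes summation over $k=1,\dots,K$.

The maximum likelihood estimator $\hat F_n$ maximizes $\sum_i\sum_{k=1}^{K+1}\Delta_k^i\log F_k(C_i)$ over non-negative, non-decreasing $F_1,\dots,F_K$ with $F_{K+1}=1-F_+\ge0$. The naive estimator $\tilde F_{nk}$ is the isotonic regression of the $\Delta_k^i$ on the $C_i$.

\subsection{The smooth model}\label{sec:smooth}

Fix $t_0$. In the smooth model, $0<F_{0k}(t_0)<F_{0k}(\infty)$ for all $k$, and $F_{01},\dots,F_{0K}$ and $G$ are continuously differentiable near $t_0$, with positive derivatives $f_1,\dots,f_K$ and $g$ at $t_0$. Write $p_k=F_{0k}(t_0)$ and $p_{K+1}=1-p_+$. We call $p_+$ the prevalence.

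Let $W=(W_1,\dots,W_K)$ be a two-sided Brownian motion with covariances $\{p_k1(j=k)-p_jp_k\}/g$ per unit time, and let $V_k(t)=W_k(t)+f_kt^2/2$. Write $\gcm$ for the greatest convex minorant, and put $\tilde H_k=\gcm(V_k)$. Derivatives of convex functions are taken from the right.

We use the following results of \citet[Theorems 1.6--1.8]{GMWb}. There is an almost surely unique tuple of convex functions $\hat H_1,\dots,\hat H_K$ for which the processes
\begin{equation}\label{eq:R}
R_k=V_k-\hat H_k+(p_k/p_{K+1})(V_+-\hat H_+)
\end{equation}
satisfy
\begin{equation}\label{eq:system}
R_k\ge0,\qquad \int R_k\,d\hat H_k'=0,\qquad \{t:R_k(t)=0\}\text{ is unbounded above and below}.
\end{equation}
With $\hat Z_k=\hat H_k'(0)$ and $\tilde Z_k=\tilde H_k'(0)$,
\[
n^{1/3}\{\hat F_n(t_0)-F_0(t_0)\}\to\hat Z,\qquad n^{1/3}\{\tilde F_n(t_0)-F_0(t_0)\}\to\tilde Z
\]
in distribution in $\R^K$. The proof of their Theorem 1.8 gives the first convergence jointly with the convergence to $V$, uniformly on compact sets, of the processes
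\[
V_{nk}(t)=n^{-1/3}g^{-1}\sum_{i=1}^n(\Delta_k^i-p_k)\{1(C_i\le t_0+n^{-1/3}t)-1(C_i\le t_0)\}.
\]

By an asymptotic mean squared error we mean the second moment of a limiting distribution. For the overall failure distribution $F_{0+}(t_0)$, and for the vector of all $K+1$ status probabilities, these are respectively
\[
Q_+(Z)=E(Z_+^2),\qquad Q(Z)=\sum_{k=1}^KE(Z_k^2)+E(Z_+^2).
\]

\subsection{Local perturbations of the other causes}

When cause $k$ is of interest, the other cumulative incidence functions are nuisance parameters. Let $\mathcal L_k$ be the set of tuples $h=(h_1,\dots,h_K)$ of infinitely differentiable functions with compact support such that $h_k=0$ and $h_j'\ge-f_j/2$ for all $j$. Define
\begin{equation}\label{eq:alt}
F^h_{nj}(t)=F_{0j}(t)+n^{-1/3}h_j\{n^{1/3}(t-t_0)\},\qquad j=1,\dots,K.
\end{equation}
For large $n$ these are cumulative incidence functions satisfying the conditions of the smooth model. Neither the target $F_{0k}(t_0)$ nor the distribution of $\tilde F_{nk}$ depends on $h$. All proofs are given in the Appendix.

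\begin{lemma}\label{lem:local}
For $h\in\mathcal L_k$, the models \eqref{eq:alt} are contiguous to $F_0$. Under them, $n^{1/3}\{\hat F_{nk}(t_0)-F_{0k}(t_0)\}$ converges in distribution to $\hat Z_k^h$, which is defined as $\hat Z_k$ with each $V_j(t)$ replaced by $V_j(t)+\int_0^th_j(u)\,du$.
\end{lemma}

\section{Comparison in a fixed smooth model}

\subsection{Two spectral functions}

Our results are expressed through two functions that belong to the problem without competing risks. Let $\zeta$ be a standard two-sided Brownian motion and let $H=\gcm\{\zeta(t)+t^2/2\}$. The error process $e(t)=H'(t)-t$ is stationary, and $e(0)$ has a scaled Chernoff distribution, with mean zero and all moments finite. Almost surely, $H$ is piecewise linear and touches $\zeta(t)+t^2/2$ only at its vertices, which form a stationary point process of finite intensity \citep{G83,G89,G11}. Let $I$ be the interval between the two vertices adjacent to zero. Then $E|I|$ is finite, and so is $E(1/|I|)$, which equals the intensity. Define
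\[
\kappa(t)=E\{1(t\in I)/|I|\},\qquad m(\omega)=\int\kappa(t)\exp(2\pi i\omega t)\,dt .
\]
Thus $m(\omega)$ is the average response of isotonic regression to a small signal of frequency $\omega$.

\begin{lemma}\label{lem:spec}
The function $m$ is real, continuous and integrable, with $m(0)=1$ and $0\le m(\omega)<1$ for $\omega\neq0$. The process $e$ has a spectral density $c$, normalized so that $E\{e(0)e(t)\}=\int c(\omega)\exp(2\pi i\omega t)\,d\omega$, and almost everywhere
\begin{equation}\label{eq:spec}
m^2\le c\le(m+m^2)/2 .
\end{equation}
\end{lemma}

\subsection{Low prevalence}

Put $\theta_k=f_k(g/p_k)^{1/2}$, $m_k(\omega)=m(\theta_k^{-2/3}\omega)$ and $c_k(\omega)=c(\theta_k^{-2/3}\omega)$. By Lemma \ref{lem:spec},
\begin{equation}\label{eq:D}
D_{jk}=\int\{m_j(m_k-c_k)+m_k(m_j-c_j)\}\ \ge\ \frac12\int m_jm_k(2-m_j-m_k)>0 .
\end{equation}

\begin{theorem}\label{th:low}
Fix $\Lambda\ge1$, and consider all smooth models with $K\ge2$ in which $p_j/p_k\le\Lambda$ and $f_j/f_k\le\Lambda$ for $j,k\le K$. As $p_+\to0$, uniformly over these models, both $Q_+(\hat Z)-Q_+(\tilde Z)$ and $Q(\hat Z)-Q(\tilde Z)$ equal
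\[
\{1+o(1)\}\,g^{-1}\sum_{j\ne k}p_jp_kD_{jk}.
\]
In particular, there is an $\eta>0$, depending only on $\Lambda$, such that
\begin{equation}\label{eq:reversal}
Q_+(\tilde Z)<Q_+(\hat Z),\qquad Q(\tilde Z)<Q(\hat Z)
\end{equation}
whenever $p_+\le\eta$.
\end{theorem}

\begin{remark}
Suppose that $K\ge2$, that $X>0$, and that the $F_{0k}$ and $G$ have continuous positive derivatives on some interval $[0,\tau]$. The ratios in Theorem \ref{th:low} are then bounded for $t_0\in(0,\tau)$. Hence in every such model \eqref{eq:reversal} holds at all sufficiently early times.
\end{remark}

\begin{remark}
For $K=2$ we have $E\{(Z_1-Z_2)^2\}=2Q(Z)-3Q_+(Z)$. At low prevalence the maximum likelihood estimator is therefore strictly better for the difference $F_{01}(t_0)-F_{02}(t_0)$, and the two asymptotic covariance matrices are not ordered.
\end{remark}

\subsection{Many causes}

The reversal is not confined to rare events. We call the causes exchangeable at $t_0$ if $p_1=\dots=p_K$ and $f_1=\dots=f_K$. For $p\in(0,1)$ and $\beta=p/(1-p)$, let
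\[
\hat A(p)=\int\frac{c+\beta m^2}{(1+\beta m)^2},\qquad \tilde A(p)=\int(c-pm^2).
\]
Here and below, limits in $K$ concern the limiting distributions of \S\ref{sec:smooth}; the number of causes does not depend on $n$.

\begin{theorem}\label{th:many}
For exchangeable causes,
\[
Q_+(\hat Z)/Q_+(\tilde Z)\to\hat A(p_+)/\tilde A(p_+),\qquad K\to\infty,
\]
uniformly for $p_+$ in compact subsets of $(0,1)$. The limit exceeds one for $0<p_+\le2/3$, and tends to zero as $p_+\to1$. Moreover, there is an absolute constant $K_0$ such that \eqref{eq:reversal} holds for all $K\ge K_0$ and all $p_+\le2/3$.
\end{theorem}

The formulas explain the reversal. Adding the naive estimators averages out their jumps and smooths the noise in the all-cause data by the filter $m$. This resembles the gain from averaging isotonic estimators over subsamples \citep{BDS}. The likelihood pulls the sum back towards the all-cause data, and replaces $m$ by the larger filter $(1+\beta)m/(1+\beta m)$. It also damps the nonlinear part of the error, which has spectral density $c-m^2$. By \eqref{eq:spec}, this benefit is too small to compensate when $p_+\le2/3$.

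\section{Comparison for a single cause}

We first show that the advantage seen in simulations does occur in the limit.

\begin{proposition}\label{prop:oracle}
Let $K\ge2$, and multiply $f_2,\dots,f_K$ by $\epsilon$, keeping the other parameters fixed. As $\epsilon\to0$,
\[
\frac{E(\hat Z_1^2)}{E(\tilde Z_1^2)}\to\left\{\frac{p_{K+1}}{(1-p_1)(p_1+p_{K+1})}\right\}^{2/3}<1 .
\]
\end{proposition}

The limit corresponds to the information $1/p_1+1/p_{K+1}$ that is available when the other causes are known. The same information appears in the lower bound of \citet[Proposition 4.4]{GMWa}. The next theorem shows that any such advantage is lost in contiguous models. It places no restriction on the parameters.

\begin{theorem}\label{th:local}
For every smooth model with $K\ge2$, every cause $k$ and every $r>0$, there is an $h\in\mathcal L_k$ such that
\[
E|\hat Z_k^h|^r>E|\tilde Z_k|^r .
\]
\end{theorem}

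Thus, if the estimators are judged by their largest asymptotic risk over local perturbations of the nuisance parameters, the naive estimator is strictly better in every smooth model. The loss can be large.

\begin{theorem}\label{th:size}
Fix $g$, $p_1$, $f_1$, $p_+\in(p_1,1)$ and $f_+>f_1$, and divide $p_+-p_1$ and $f_+-f_1$ equally among the causes $2,\dots,K$. Then $E(\tilde Z_1^2)$ does not depend on $K$, and $E(\hat Z_1^2)$ is bounded in $K$. However, there are positive constants $C_1$ and $C_2$ such that, for all $K\ge2$,
\[
C_1K^{2/3}\le\sup_{h\in\mathcal L_1}E\{(\hat Z_1^h)^2\}\le C_2K^{2/3}.
\]
\end{theorem}

Both theorems have the same source. The function $\hat H_1$ is the convex minorant of $V_1+p_1(R_2+\dots+R_K)$, and the non-negative processes $R_j$ measure how strongly the monotonicity constraints of the other causes bind. In the limit of a fixed smooth model they are stationary, so their means do not affect the slope of the minorant. If the other causes are steeper on one side of $t_0$ than on the other, the added term has a trend, which is passed on to $\hat F_{n1}$ as a bias.

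\section{Consequences and remaining questions}

The results give a further reason for the confidence intervals recommended by \citet{MH}, which invert the likelihood ratio test of \citet{BW} for the reduced data $(C_i,\Delta^i_k)$. Their coverage and length do not depend on the other causes, and Theorem \ref{th:local} shows that the full maximum likelihood estimator offers no locally uniform gain in accuracy.

Two questions are not settled here. We do not know whether $E(\hat Z_k^2)\le E(\tilde Z_k^2)$ in every fixed smooth model, as the simulations of \citet{GMWb} suggest; our theorems are compatible with this inequality. Also, the constants $\eta$ and $K_0$ come from limiting arguments, so we do not have a numerical threshold for \eqref{eq:reversal} with two or three causes.

\appendix
\section*{Appendix}
\subsection*{Preliminary results}

Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the $L_2$ norm and inner product of random variables.

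\begin{proof}[Proof of Lemma \ref{lem:local}]
Put $W_{nj}(t)=V_{nj}(t)-f_jt^2/2$, $W_{n,K+1}=-W_{n+}$ and $h_{K+1}=-h_+$. A Taylor expansion shows that the log likelihood ratio of \eqref{eq:alt} to $F_0$ is
\[
g\sum_{j=1}^{K+1}p_j^{-1}\left(-\int h_j'W_{nj}-\frac12\int h_j^2\right)+o_p(1).
\]
Jointly with $n^{1/3}\{\hat F_n(t_0)-F_0(t_0)\}$, this converges to the logarithm of the Cameron--Martin density for the shift of $W(t)$ by $\int_0^th$. Le Cam's first and third lemmas \citep[Lemma 6.4 and Theorem 6.6]{vdV} give the result. The shifted and unshifted laws are equivalent, so \eqref{eq:system} has an almost surely unique solution for the shifted process too.
\end{proof}

Whenever an $h$ is present, $V$, $\hat H$ and $R$ refer to the shifted process. Write $\gap(y)=y-\gcm(y)$ and $\rho_k=V_k-\hat H_k$. Summing \eqref{eq:R} over $k$ gives
\begin{equation}\label{eq:rho}
\rho_+=p_{K+1}R_+,\qquad \rho_k=R_k-p_kR_+ .
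\end{equation}
Define
\[
\Gamma=p_{K+1}^{-1}\sum_{k=1}^K\gap\{W_k(t)+f_kt^2/4\}.
\]
This process is continuous and stationary, and does not depend on $h$. Its $k$th summand at $t$ is at most $\sup_u\{W_k(t)-W_k(u)-f_k(u-t)^2/4\}$. Hence $\Gamma(t)=O(|t|)$ almost surely as $|t|\to\infty$, and Brownian scaling gives, for an absolute constant $C$,
\begin{equation}\label{eq:Gamma}
\|\Gamma(0)\|\le Cp_{K+1}^{-1}\sum_{k=1}^K\{p_k^2/(g^2f_k)\}^{1/3}.
\end{equation}
The ordering of the minorants in the next lemma was noted by \citet{GMWb}.

\begin{lemma}\label{lem:bounds}
Let $h$ belong to one of the sets $\mathcal L_j$, possibly $h=0$.

(i) If $y$ is continuous and $y\le\hat H_k$ at every zero of $R_k$, then $\gcm(y)\le\hat H_k$. In particular, $\hat H_k=\gcm(\hat H_k+aR_k)$ for $a\ge0$.

(ii) We have $\hat H_k\ge\gcm(V_k)$ and $|\rho_k|\le R_+\le\Gamma$.

(iii) If $h_k=0$, then $\|\hat Z_k^h\|\le f_kL+2\|W_k(1)\|L^{-1/2}+4\|\Gamma(0)\|/L$ for all $L>0$.
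\end{lemma}

\begin{proof}
By \eqref{eq:system}, the components of $\{R_k>0\}$ are bounded intervals on which $\hat H_k$ is linear. A convex function lying below $\hat H_k$ at their endpoints lies below it inside them. This gives (i).

By \eqref{eq:rho}, (i) applies to $y=V_k$, so $\rho_k\le\gap(V_k)$. Adding a convex function cannot increase a gap, and $V_k-W_k-f_kt^2/4$ is convex. Summing over $k$ gives $R_+\le\Gamma$, and \eqref{eq:rho} gives $|\rho_k|\le R_+$.

Finally, $\hat H_k'(0)$ lies between $\{\hat H_k(0)-\hat H_k(-L)\}/L$ and $\{\hat H_k(L)-\hat H_k(0)\}/L$. Substituting $\hat H_k=V_k-\rho_k$ proves (iii).
\end{proof}

Let $\zeta_0,\zeta_1,\dots$ be independent standard two-sided Brownian motions. Shifting their increments in time defines an ergodic flow. We identify a random variable $v\in L_2$ with the stationary process $v(t)$ obtained from it by this flow. Let $v^*$ be the supremum of the averages of $|v(t)|$ over intervals containing zero. By the maximal ergodic theorem, the map $v\mapsto v^*$ is bounded on $L_2$ and on $L_4$.

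Call a family of random variables tame if its squares are uniformly integrable. Equivalently, for every $\delta>0$ it lies within $L_2$ distance $\delta$ of a family bounded in $L_4$. If a family is tame, then so is the family of its maximal functions.

For a linear combination $B$ of the $\zeta_j$, let $\Pi_\theta(B,v)$ be the slope at zero of
\[
\gcm\Big\{B(t)+\theta t^2/2+\int_0^tv(u)\,du\Big\}.
\]
The associated stationary process is the slope at $t$ minus $\theta t$. Brownian scaling gives $\|\Pi_\theta(\alpha^{1/2}\zeta_1,0)\|^2=(\alpha\theta)^{2/3}\|e(0)\|^2$.

The next lemma is a stationary version of the fact that the derivative of isotonic regression is the projection that averages over its blocks; see \citet{MW}.

\begin{lemma}\label{lem:linear}
Let $Pv$ be the average of $v(t)$ over the linear piece of $\gcm\{\zeta_1(t)+\theta t^2/2\}$ that contains zero.

(i) The operator $P$ is an orthogonal projection on $L_2$ and a contraction on $L_4$.

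(ii) The difference $d=\Pi_\theta(B,v)-\Pi_\theta(B,\bar v)$ satisfies $\|d\|^2\le\langle d,v-\bar v\rangle$.

(iii) As $\sigma,\epsilon\to0$, we have $\Pi_\theta(\zeta_1+\sigma\zeta_0,0)\to\Pi_\theta(\zeta_1,0)$ in $L_2$, and
\[
\|\Pi_\theta(\zeta_1+\sigma\zeta_0,\epsilon v)-\Pi_\theta(\zeta_1+\sigma\zeta_0,0)-\epsilon Pv\|=o(|\epsilon|),
\]
uniformly for $v$ in a tame family and $\theta$ in a compact subset of $(0,\infty)$.
\end{lemma}

\begin{proof}
(i) Denote the piece by $J$. Then $\langle u,Pv\rangle=\int E\{u(0)v(t)1(t\in J)/|J|\}\,dt$, and a shift by $-t$ shows that this is symmetric in $u$ and $v$. Also $P^2=P$, and $E\{(Pv)^4\}\le E\{P(v^4)\}=E(v^4)$.

(ii) The slope of $\gcm(y)$ at zero is $\sup_{a\le0}\inf_{b>0}\{y(b)-y(a)\}/(b-a)$. Therefore
\begin{equation}\label{eq:max}
|d|\le(v-\bar v)^*,
\end{equation}
and $d\in L_2$. Let $U$ and $\bar U$ be the gaps of the two processes. Then $U-\bar U$ has derivative $v-\bar v-d$. Each gap is non-negative and vanishes where the corresponding slope increases, so the integral of $U-\bar U$ against the increments of $d(t)$ is non-positive. Integration by parts gives
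\[
\big[\{U(t)-\bar U(t)\}d(t)\big]_0^T\le\int_0^Td(t)\{v(t)-\bar v(t)-d(t)\}\,dt .
\]
Divide by $T$ and let $T\to\infty$. The left side tends to zero in probability by stationarity, and the right side tends to $\langle d,v-\bar v-d\rangle$.

(iii) By scaling, take $\theta=1$. Let $y(t)=\zeta_1(t)+\sigma\zeta_0(t)+t^2/2$ and $\bar y(t)=y(t)+\epsilon\int_0^tv$. Both differ from $\zeta_1(t)+t^2/2$ by $o_p(1)(1+t^2)$, uniformly in $t$. Hence their minorants converge locally uniformly in probability to the unperturbed one, and so do the slopes at zero. Bounded fourth moments give the first assertion.

The unperturbed supporting line at zero touches the process only at the endpoints of $J$. So the linear pieces $[a,b]$ of $\gcm(y)$ and $[\bar a,\bar b]$ of $\gcm(\bar y)$ that contain zero converge in probability to $J$. Let $z$ and $\bar z$ be their slopes. Over $[\bar a,b]$, the chord of $y$ has slope at most $z$ and the chord of $\bar y$ has slope at least $\bar z$. Over $[a,\bar b]$ these inequalities are reversed. Thus
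\begin{equation}\label{eq:sandwich}
\frac{\epsilon}{\bar b-a}\int_a^{\bar b}v\ \le\ \bar z-z\ \le\ \frac{\epsilon}{b-\bar a}\int_{\bar a}^{b}v .
\end{equation}
Integrals of $v^2$ over compact intervals are bounded in probability. By the Cauchy--Schwarz inequality, $(\bar z-z)/\epsilon-Pv\to0$ in probability. This quantity is at most $2v^*$ in absolute value by \eqref{eq:max}, so it tends to zero in $L_2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:spec}]
For $u\in L_2(\R)$, let $\mathsf Pu$ be the function obtained by averaging $u$ over each linear piece of $H$. Then $\mathsf P$ is a random orthogonal projection on $L_2(\R)$, and $E\{\mathsf Pu(s)\}=\int\kappa(t-s)u(t)\,dt$. Hence $\kappa$ is even and $0\le m\le1$. Since $\kappa$ is a probability density, $m$ is continuous and equals one only at zero. Since $\kappa$ is bounded and $m\ge0$, the function $m$ is integrable.

Let $u$ be continuous with compact support, and put $\xi=\int u(t)e(t)\,dt$. Add $\epsilon\int_0^tv$ to $\zeta$, where $v\in L_2(\R)$ is deterministic and bounded. The pathwise inequalities \eqref{eq:max} and \eqref{eq:sandwich} show that $\xi$ is Lipschitz in $\epsilon$, with derivative $\int u\,\mathsf Pv=\int v\,\mathsf Pu$ at zero. So $\xi$ has the bounded Malliavin derivative $\mathsf Pu$.

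Let $\xi=\sum_{l\ge1}\xi_l$ be the Wiener chaos expansion. By \citet[\S1.2]{Nualart}, with $\hat u$ the Fourier transform of $u$,
\[
\|\xi_1\|^2=\int(E\,\mathsf Pu)^2=\int m^2|\hat u|^2,\qquad
\sum_{l\ge1}l\|\xi_l\|^2=E\int(\mathsf Pu)^2=E\int u\,\mathsf Pu=\int m|\hat u|^2 .
\]
Now $\|\xi_1\|^2\le\|\xi\|^2\le(\|\xi_1\|^2+\sum_ll\|\xi_l\|^2)/2$. This is a standard refinement of the Poincar\'e inequality; compare \citet{HK}. Since $\|\xi\|^2$ is the integral of $|\hat u|^2$ against the spectral measure of $e$, and $u$ is arbitrary, that measure has a density satisfying \eqref{eq:spec}.
\end{proof}

\subsection*{Proofs for the fixed smooth model}

Take $h=0$. Uniqueness in \eqref{eq:system} implies that $\hat H_k'(t)-f_kt$ is the stationary process associated with $\hat Z_k$. It is square integrable by Lemma \ref{lem:bounds}. Put
\[
\beta=p_+/p_{K+1},\quad w_k=(p_k/p_+)^{1/2},\quad \hat e_k=(g/p_k)^{1/2}\hat Z_k,\quad \tilde e_k=(g/p_k)^{1/2}\tilde Z_k,
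\]
and $\hat S=\sum_kw_k\hat e_k$, $\tilde S=\sum_kw_k\tilde e_k$. Then $\sum_kw_k^2=1$ and
\begin{equation}\label{eq:Q}
Q_+(\hat Z)=(p_+/g)\|\hat S\|^2,\qquad Q(\hat Z)=(p_+/g)\Big(\sum_kw_k^2\|\hat e_k\|^2+\|\hat S\|^2\Big),
\end{equation}
and likewise for $\tilde Z$. Write $\Pi_k$ for $\Pi_{\theta_k}$.

The naive limit is $\tilde e_k=\Pi_k(\tilde B_k,0)$, where the $\tilde B_k=(g/p_k)^{1/2}W_k$ have covariances $1(j=k)-p_+w_jw_k$. The Brownian motions $B_k=(g/p_k)^{1/2}(W_k+p_kW_+/p_{K+1})$ have covariances $1(j=k)+\beta w_jw_k$ and determine $W$. We may therefore take $B_k=\zeta_k+\beta^{1/2}w_k\zeta_0$. By Lemma \ref{lem:bounds}(i), $\hat H_k=\gcm(V_k+p_k\rho_+/p_{K+1})$, which reads
\begin{equation}\label{eq:fixed}
\hat e_k=\Pi_k(B_k,-\beta w_k\hat S).
\end{equation}
Thus $\hat S=\Phi(\hat S)$, where $\Phi(v)=\sum_kw_k\Pi_k(B_k,-\beta w_kv)$. Lemma \ref{lem:linear}(ii) gives
\begin{equation}\label{eq:mono}
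\langle\Phi(v)-\Phi(\bar v),v-\bar v\rangle\le0 .
\end{equation}
We also use the variables without feedback, and their independent versions,
\[
\bar e_k=\Pi_k(B_k,0),\quad \bar S=\Phi(0)=\sum_kw_k\bar e_k,\qquad e_k=\Pi_k(\zeta_k,0),\quad S=\sum_kw_ke_k .
\]
Let $P_k$ be the projection of Lemma \ref{lem:linear} for $\zeta_k$ and $\theta_k$, and let $\mathcal P=\sum_kw_k^2P_k$. By scaling, $e_k$ has spectral density $c_k$, and its first chaos is $\int\kappa_k\,d\zeta_k$, where $\kappa_k$ has Fourier transform $m_k$.

\begin{lemma}\label{lem:expand}
Suppose that $\beta$ is bounded, the $\theta_k$ lie in a fixed compact subset of $(0,\infty)$, and $\beta\max_kw_k^2\to0$. Put $T=(1+\beta\mathcal P)^{-1}\bar S$. Then, in $L_2$ and uniformly in $k$ and $K$,
\begin{gather}
\bar S=S+\beta^{1/2}\sum_kw_k^2\int\kappa_k\,d\zeta_0+o(1),\label{eq:Sbar}\\
\hat S=T+o(\beta),\qquad \hat e_k=\bar e_k-\beta w_kP_kT+o(\beta w_k).\label{eq:Shat}
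\end{gather}
Moreover, with $N=(2/3)\sum_kw_k^4\|e_k\|^2+\sum_{j\ne k}w_j^2w_k^2\int m_jm_k$,
\begin{equation}\label{eq:var}
\|\bar S\|^2=\|S\|^2+\beta N+o(\beta),\qquad \|\tilde S\|^2=\|S\|^2-p_+N+o(\beta).
\end{equation}
\end{lemma}

\begin{proof}
If two Brownian motions have correlation $r$, conditioning on one multiplies the $l$th chaos of a functional of the other by $r^l$ \citep[\S1.4]{Nualart}. Consider Brownian motions with covariances $1(j=k)+\gamma w_jw_k$, where $\gamma=\beta$ or $\gamma=-p_+$. Applying $\Pi_k(\cdot,0)$ to the $k$th gives a centred variable with variance $(1+\gamma w_k^2)^{2/3}\|e_k\|^2$. Its first chaos kernel is a dilation of $\kappa_k$ by a factor tending to one, and so is within $o(1)$ of $\kappa_k$ in $L_2(\R)$. The covariance of the $j$th and $k$th variables is therefore $\gamma w_jw_k\{\int m_jm_k+o(1)\}$. Summation gives \eqref{eq:var}.

The same argument gives $E(\bar e_k-e_k\mid\zeta_0)=\beta^{1/2}w_k\{\int\kappa_k\,d\zeta_0+o(1)\}$. Given $\zeta_0$, the differences $\bar e_k-e_k$ are independent, and their norms tend to zero by Lemma \ref{lem:linear}(iii). This proves \eqref{eq:Sbar}.

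The two leading terms in \eqref{eq:Sbar} are bounded in $L_4$, so $\bar S$ is tame. The operator $\mathcal P$ is self-adjoint with spectrum in $[0,1]$, and is a contraction on $L_4$. Approximating $(1+\beta x)^{-1}$ uniformly on $[0,1]$ by polynomials shows that $T$ is tame. Lemma \ref{lem:linear}(iii) now yields
\[
\Pi_k(B_k,-\beta w_kT)=\bar e_k-\beta w_kP_kT+o(\beta w_k),
\]
and hence $\Phi(T)=\bar S-\beta\mathcal PT+o(\beta)=T+o(\beta)$. By \eqref{eq:mono},
\[
\|\hat S-T\|^2\le\langle\hat S-T,\Phi(T)-T\rangle,
\]
so $\hat S=T+o(\beta)$. The expansion of $\hat e_k$ follows from \eqref{eq:fixed} and Lemma \ref{lem:linear}(ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:low}]
Multiplying all $\theta_k$ by $a$ multiplies the squared norms in \eqref{eq:Q}, and the $D_{jk}$, by $a^{2/3}$. We may thus assume that $1\le\theta_k\le\Lambda^{3/2}$. Since $\beta\to0$, Lemma \ref{lem:expand} applies, with $\bar S=S+o(1)$ and $T=\bar S-\beta\mathcal PS+o(\beta)$.

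The $e_j$ are centred and independent, and $P_k$ depends only on $\zeta_k$. Hence $\langle e_i,P_ke_j\rangle=0$ for $i\ne j$, and $\langle e_j,P_ke_j\rangle=\int m_kc_j$ for $j\ne k$. Put $b_k=(4/3)\|e_k\|^2-2\|P_ke_k\|^2$. Using \eqref{eq:Shat}, \eqref{eq:var} and $p_+=\beta+o(\beta)$, we obtain
\begin{align*}
\|\hat S\|^2-\|\tilde S\|^2&=2\beta N-2\beta\langle S,\mathcal PS\rangle+o(\beta)
=\beta\sum_kw_k^4b_k+\beta\sum_{j\ne k}w_j^2w_k^2D_{jk}+o(\beta),\\
\|\hat e_k\|^2-\|\tilde e_k\|^2&=\beta w_k^2b_k+o(\beta).
\end{align*}
These expansions also hold for $K=1$. In that case $\hat H_1=\tilde H_1$, so $b_1=0$. Since $b_k$ depends only on $\theta_k$, all $b_k$ vanish.

Finally, $\sum_{j\ne k}w_j^2w_k^2\ge1-\max_kw_k^2\ge1/(1+\Lambda)$. The lower bound in \eqref{eq:D} is positive and continuous in $(\theta_j,\theta_k)$, so the $D_{jk}$ are bounded away from zero. The result follows from \eqref{eq:Q}.
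\end{proof}

\begin{proof}[Proof of Theorem \ref{th:many}]
Here $w_k=K^{-1/2}$, and by scaling we take $\theta_k=1$. Let $\bar Pv=\int\kappa(t)v(t)\,dt$. This operator has spectral multiplier $m$ and is a contraction on $L_4$.

We have $\mathcal Pv=\int\bar\kappa(t)v(t)\,dt$, where $\bar\kappa$ is the average of $K$ independent copies of $1(t\in I)/|I|$. Hence
\[
E\int(1+t^2)\{\bar\kappa(t)-\kappa(t)\}^2\,dt\le K^{-1}E(1/|I|+|I|)\to0 .
\]
For $v$ in a tame family, $\int v(t)^2(1+t^2)^{-1}dt$ is bounded in probability, so $\mathcal Pv-\bar Pv\to0$ in probability. As $|\mathcal Pv-\bar Pv|\le2v^*$, the convergence holds in $L_2$.

Apply this to $v=(1+\beta\bar P)^{-1}\bar S$, which is tame by the argument used for $T$. Then $(1+\beta\mathcal P)v=\bar S+o(1)$, so $\hat S=T+o(1)=v+o(1)$. The leading terms of \eqref{eq:Sbar} are independent, and their sum has spectral density $c+\beta m^2$. Together with \eqref{eq:var}, this gives
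\[
\|\hat S\|^2=\hat A(p_+)+o(1),\qquad \|\tilde S\|^2=\tilde A(p_+)+o(1),
\]
uniformly for $p_+$ in compact subsets of $(0,1)$. By \eqref{eq:Shat}, also $\|\hat e_k\|^2-\|\tilde e_k\|^2\to0$.

The integrand of $\hat A(p)-\tilde A(p)$ is non-increasing in $c$. Substituting the upper bound in \eqref{eq:spec} and simplifying,
\[
\hat A(p)-\tilde A(p)\ge\frac p2\int\frac{m^2(1-m)\{2-\beta(\beta-1)m\}}{(1+\beta m)^2}.
\]
This is positive when $0<\beta\le2$, that is, when $0<p\le2/3$. With $\eta$ from Theorem \ref{th:low} for $\Lambda=1$, it follows that \eqref{eq:reversal} holds for $\eta\le p_+\le2/3$ and all large $K$. Theorem \ref{th:low} covers $p_+\le\eta$.

Since $c\le m$, we have $\hat A(p)\le\int m/(1+\beta m)\to0$ as $p\to1$. On the other hand, $\tilde A(p)\ge\int(c-m^2)$. This is the variance of the part of $e(0)$ outside the first chaos, and it is positive because Chernoff's distribution is not normal.
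\end{proof}

\subsection*{Proofs for a single cause}

We take $k=1$, and let a subscript $o$ denote summation over the other causes $j=2,\dots,K$.

\begin{proof}[Proof of Proposition \ref{prop:oracle}]
Let $\lambda=p_1/(p_1+p_{K+1})$. By \eqref{eq:R}, $\rho_1+\lambda\rho_o$ is a positive multiple of $R_1$. Lemma \ref{lem:bounds}(i) gives $\hat Z_1=\Pi_{f_1}(W_1+\lambda W_o,-\lambda\hat Z_o)$.

By \eqref{eq:Gamma}, $\|\Gamma(0)\|=O(\epsilon^{-1/3})$. Lemma \ref{lem:bounds}(iii) with $L=\epsilon^{-2/3}$ then gives $\|\hat Z_o\|=O(\epsilon^{1/3})$. Hence $\hat Z_1\to\Pi_{f_1}(W_1+\lambda W_o,0)$ in $L_2$, by Lemma \ref{lem:linear}(ii). The variances per unit time of $W_1+\lambda W_o$ and $W_1$ are $\lambda p_{K+1}/g$ and $p_1(1-p_1)/g$, and Brownian scaling gives the limit. It is less than one because $(1-p_1)(p_1+p_{K+1})=p_{K+1}+p_1p_o$.
\end{proof}

For $s\ge0$ and a positive integer $M$, choose $h^{M,s}\in\mathcal L_1$ such that, for all $j\ge2$,
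\[
h_j'\ge M\ \text{ on }[-M,s],\qquad h_j'\le0\ \text{ on }[s+1,\infty).
\]
Put $q_j=p_j/(1-p_1)$ and $q=q_o\in(0,1)$. From \eqref{eq:rho},
\begin{equation}\label{eq:split}
\hat H_1=V_1+p_1R_o-(1-p_1)R_1,\qquad R_j-q_jR_o=\rho_j+q_j\rho_1\quad(j\ge2).
\end{equation}
The Brownian motion $W^\dagger=W_o+qW_1$ is independent of $W_1$. Write $\nabla_dy(t)=y(t+d)+y(t-d)-2y(t)$. Summing the second identity in \eqref{eq:split} gives $(1-q)R_o=V_o+qV_1-\hat H_o-q\hat H_1$. Since $\hat H_o$ is convex, under $h^{M,s}$ and for $t-d\ge s+1$ we have
\begin{equation}\label{eq:second}
q\nabla_d\hat H_1(t)+(1-q)\nabla_dR_o(t)\le\nabla_dW^\dagger(t)+(f_o+qf_1)d^2 .
\end{equation}

\begin{lemma}\label{lem:steep}
Fix $s$. Under $h^{M,s}$, almost surely $R_o\to0$ as $M\to\infty$, uniformly on compact subsets of $(-\infty,s)$.
\end{lemma}

\begin{proof}
For $j\ge2$ let $y_j=V_j+q_j\rho_1$. By \eqref{eq:split}, $y_j-\hat H_j=R_j-q_jR_o$, which is non-positive at the zeros of $R_j$. Lemma \ref{lem:bounds}(i) gives $R_j-q_jR_o\le\gap(y_j)$. Hence $(1-q)R_o\le\sum_{j\ge2}\gap(y_j)$.

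Write $y_j=z_j+\phi_j$, where $z_j=W_j+q_j\rho_1$. The drift satisfies $\phi_j''\ge f_j/2$ everywhere and $\phi_j''\ge M$ on $[-M,s]$. If $[t-\delta,t+\delta]\subset[-M,s]$, comparison with a line of slope $\phi_j'(t)$ gives
\[
\gap(y_j)(t)\le\sup_u\big[z_j(t)-z_j(u)-\max\{f_j(u-t)^2/4,\ M\min(|u-t|,\delta)^2/2\}\big].
\]
Since $|\rho_1|\le\Gamma$, we have $z_j(u)=O(1+|u|)$ uniformly in $M$. The convex functions $\hat H_1=V_1-\rho_1$ are locally bounded uniformly in $M$, so the $z_j$ are equicontinuous on compact sets. The supremum therefore tends to zero, uniformly for $t$ in compact subsets of $(-\infty,s-\delta]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:local}]
Rescaling time and space by factors common to all causes, assume that $W_1$ is standard and $f_1=1$. Fix a large $s$, and write $\hat Z^M$ for $\hat Z_1^h$ with $h=h^{M,s}$. We show that, for large $M$, the event on which the maximum likelihood estimator gains is much less likely than an event on which it loses.

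{\it The possible gain.} Let $[a,b]$ be the linear piece of $\tilde H_1$ containing zero. We have $\hat H_1\ge\tilde H_1$, and \eqref{eq:split} gives $\hat H_1\le\tilde H_1+p_1R_o$ at $a$ and $b$. By convexity,
\[
\tilde Z_1-p_1R_o(a)/|a|\le\hat Z^M\le\tilde Z_1+p_1R_o(b)/b .
\]
Lemma \ref{lem:steep} shows that $\liminf_M|\hat Z^M|\ge|\tilde Z_1|$ outside the event $\mathcal A=\{\tilde Z_1<0,\ b\ge s\}$.

On $\mathcal A$, $V_1(b)=\tilde H_1(0)+b\tilde Z_1<0$, so $W_1(t)/t<-s/2$ for some $t\ge s$. Time inversion and the reflection principle give $\pr(\mathcal A)\le\exp(-s^3/8)$. By H\"older's inequality,
\begin{equation}\label{eq:gain}
E\{|\tilde Z_1|^r1(\mathcal A)\}\le C_r\exp(-0.12s^3).
\end{equation}

{\it An event on which there is a loss.} Let $x_0=-0.1$ and $x_1=1.2$. Let $\psi(x)=0.55(x-x_0)(x_1-x)$ on $[x_0,x_1]$, and $\psi(x)=0$ elsewhere. Let $\ell$ be the line that meets $x^2/2$ at $x_0$ and $x_1$; its slope is $0.55$. The function $x^2/2+\psi(x)-\ell(x)$ is positive except at $x_0$ and $x_1$. Hence $\phi=\gcm\{x^2/2+\psi(x)\}$ equals $\ell$ on $[x_0,x_1]$ and $x^2/2$ elsewhere, and its slope jumps by $0.65$ at $x_1$.

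For a process $y$, write $y^s(x)=y(sx)/s^2$. Given $\gamma>0$, let $\mathcal B$ be the event that
\[
|W_1^s(x)-\psi(x)|\le\gamma(1+x^2),\qquad |(W^\dagger)^s(x)|\le\gamma(1+x^2)\qquad(x\in\R).
\]
With $\psi$ replaced by zero, this event is symmetric and its probability tends to one as $s\to\infty$. Since $\frac12\int(\psi')^2=1.21\times1.3^3/24<1/9$, the Cameron--Martin formula and Jensen's inequality give
\begin{equation}\label{eq:B}
\pr(\mathcal B)\ge\exp(-s^3/9)
\end{equation}
for all large $s$.

We claim that, for sufficiently small $\delta$ and $\gamma$ and all large $s$, $\liminf_M\hat Z^M\ge(0.55+\delta)s$ on $\mathcal B$. In proving this, $o(1)$ denotes a term that tends to zero with $\delta$ and $\gamma$, uniformly in $s$, $M$ and the outcome in $\mathcal B$. By Lemma \ref{lem:steep}, $R_o^s(x_0)\le\gamma$ for all large $M$. Suppose that $\hat Z^M<(0.55+\delta)s$ for such an $M$.

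Let $\tau$ be the first zero of $R_1^s$ in $[0,\infty)$. The function $\hat H_1^s$ is convex and is linear on $[0,\tau]$, so its slope on $(x_0,\tau)$ is at most $0.55+\delta$. Also $\hat H_1^s(x_0)\le\ell(x_0)+o(1)$ by \eqref{eq:split}. Therefore
\[
V_1^s(\tau)+p_1R_o^s(\tau)=\hat H_1^s(\tau)\le\ell(\tau)+o(1)(1+\tau).
\]
On $[0,\infty)$, outside any neighbourhood of $x_1$, the function $x^2/2+\psi(x)-\ell(x)$ is at least a positive multiple of $1+x^2$. It follows that
\[
\tau=x_1+o(1),\qquad R_o^s(\tau)=o(1),\qquad \hat H_1^s(\tau)=\phi(x_1)+o(1).
\]
On $\mathcal B$ we have $\hat H_1^s\ge\tilde H_1^s=\phi+o(1)$ on compact sets. For fixed $d\in(0,0.1)$ this gives $\nabla_d\hat H_1^s(\tau)\ge0.65d-o(1)$. Moreover, $\nabla_dR_o^s(\tau)\ge-2R_o^s(\tau)=-o(1)$. Inequality \eqref{eq:second} at $s\tau$, with step $sd$, now yields
\[
0.65qd\le(f_o+q)d^2+o(1).
\]
This is false if $d$ is chosen small, and then $\delta$ and $\gamma$ are chosen small. The claim follows.

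{\it Comparison.} Decrease $\gamma$ so that $|\tilde Z_1/s-0.55|\le\delta/2$ on $\mathcal B$. Then $\liminf_M|\hat Z^M|^r-|\tilde Z_1|^r\ge c_rs^r$ on $\mathcal B$, where $c_r>0$ does not depend on $s$. Fatou's lemma, \eqref{eq:gain} and \eqref{eq:B} give
\[
\liminf_{M\to\infty}E|\hat Z^M|^r-E|\tilde Z_1|^r\ge c_rs^r\exp(-s^3/9)-C_r\exp(-0.12s^3).
\]
The right side is positive for large $s$, and we take $h=h^{M,s}$ with $M$ sufficiently large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:size}]
The law of $\tilde Z_1$ depends only on $g$, $p_1$ and $f_1$. For $h=0$, \eqref{eq:mono} with $v=\hat S$ and $\bar v=0$ gives $\|\hat S\|\le\|\bar S\|$. By the chaos expansion, the correlation of $\bar e_j$ and $\bar e_k$ is at most $\beta w_jw_k$ in absolute value for $j\ne k$. Hence $\|\bar S\|^2\le(1+\beta)\max_k\|\bar e_k\|^2$, which is bounded because the $\theta_k$ are bounded above. By \eqref{eq:fixed} and Lemma \ref{lem:linear}(ii), $\|\hat e_1\|\le\|\bar e_1\|+\beta\|\hat S\|$ is bounded too.

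Let $L=K^{1/3}$. By \eqref{eq:Gamma}, $\|\Gamma(0)\|=O(L^2)$, and Lemma \ref{lem:bounds}(iii) gives the upper bound for the supremum.

The supremum is positive for each $K$ by Theorem \ref{th:local}. If the lower bound fails, the supremum is therefore $o(L^2)$ along a sequence $K\to\infty$. Take $h=h^{M,0}$. By Lemma \ref{lem:steep} we can choose $M=M(K)$ so that $\sup_{[-2L,-L]}R_o\to0$ in probability. Write $y^L(x)=y(Lx)/L^2$. All limits below are in probability.

The variable $\hat H_1'(t)-f_1t$ has the law of $\hat Z_1^{h(t+\cdot)}$, and $\mathcal L_1$ is invariant under translation. Hence $(\hat H_1^L)'(x)\to f_1x$ for each $x$, and by monotonicity the convergence is locally uniform. This has two consequences. First, $\rho_1^L(x)-\rho_1^L(0)\to0$ locally uniformly. Second, the zeros of $R_1^L$ become dense in every compact interval, since $\hat H_1$ is linear between them.

At these zeros $\rho_1=-p_1R_o$. With probability tending to one there is a zero in $[-2,-1]$, so $\rho_1^L\to0$ locally uniformly. Consequently $R_o^L\to0$ uniformly over the zeros in $[1,5]$.

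For $x\in\{2,3,4\}$, let $\tau$ be the zero nearest to $x$, and apply \eqref{eq:second} at $L\tau$ with step $L|x-\tau|$. Since $\hat H_1$ is convex and $R_o\ge0$, we obtain $R_o^L(x)\le2R_o^L(\tau)+o_p(1)\to0$. By \eqref{eq:split}, $R_+^L(x)\to0$ as well.

Now $V_j=\hat H_j+R_j-p_jR_+$, with $\hat H_j$ convex and $R_j\ge0$. Hence
\[
\sum_{j\ge2}\max\{-\nabla_LV_j(3L),0\}\le2R_+(3L)+R_+(2L)+R_+(4L)=o_p(L^2).
\]
Each $\nabla_LV_j(3L)$ is normal, with mean between $0$ and $f_jL^2=O(K^{-1/3})$ and standard deviation of exact order $K^{-1/3}$. So the sum on the left, divided by $L^2$, is bounded in $L_2$ and has mean bounded away from zero. It cannot tend to zero in probability, and this contradiction proves the lower bound.
\end{proof}

\end{document}
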